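# Finite-Time Learning of Deep Transformers by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that stochastic gradient descent (SGD) on a randomly initialized Transformer learns deep norm-bounded softmax Transformers under every data distribution. The targets are causal sequence-to-sequence models with $L$ layers, analytic activations, bounded hidden states and spectral norms, and Frobenius norms at most $F$. SGD comes within $\varepsilon$ of the best population risk in this class after $\tau=(1/\varepsilon)^{C^L\log F}$ steps, using one sample per step and width $\max\{d,\tau\}$. The number $\tau$ does not depend on the sequence length, the token dimension $d$, or the width and number of heads of the target. At fixed depth and norms, learning therefore takes fully polynomial time. We also prove lower bounds for statistical query algorithms and kernel methods. They show that the exponent must grow exponentially in $L$, and that the factor $\log F$ cannot be removed.

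## 1 INTRODUCTION

Transformers are trained by gradient methods on very long sequences. A theory of this procedure should say which functions it learns and how the cost depends on the sequence length $T$.

Arda, Cayci and Eryilmaz (2026) proved that the training error of projected gradient descent on a shallow Transformer obeys a bound free of $T$. They assume that the target has bounded norm in the function space of the model's neural tangent kernel (NTK). They leave open deep models, sequence-to-sequence prediction, and the question of which targets this space approximates. The last question is essential, because the norm of a concrete target could itself grow with $T$.

The natural test is whether gradient descent can learn a target that is itself a deep Transformer. Recall that a causal attention head computes

$$
\frac{\sum_{r\le t}e^{\langle Qz_t,Kz_r\rangle}\,Vz_r}{\sum_{r\le t}e^{\langle Qz_t,Kz_r\rangle}}. \tag{1}
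$$

This function involves arbitrarily many tokens and has complex poles. The usual route to a kernel guarantee replaces each nonlinearity by a polynomial of degree about $\log(1/\varepsilon)$. Degrees multiply across layers, so this route costs $\exp(\log^{\Theta(L)}(1/\varepsilon))$, which is not polynomial.

This paper shows that gradient descent passes the test. Its contributions are the following.

• **Deep Transformers are learned in polynomial time.** SGD on all weights, without projection, competes with every target in the class. Inputs and labels may have any joint distribution (Theorem 1).

• **No dependence on sequence length.** Width, sample size and iteration count contain no factor of $T$ or $\log T$.

• **A lower bound of the same form.** Statistical query algorithms and kernel methods also need an exponent of $2^{\Omega(L)}$, and of $2^{\Omega(L)}\log F$ when $F$ is large (Theorem 3).

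• **Sharper attention in one layer.** Random softmax heads learn any mixture of heads whose score matrices have Frobenius norm at most $B$, in $(1/\varepsilon)^{O(B^2)}$ steps (Theorem 2).

**Technical challenges and ideas.** (i) We track linear readouts of each target feature at all accuracies at once. When features are multiplied, we discard products that contain too many fine corrections. A Cauchy estimate shows that the discarded terms are small, and the remaining terms have polynomial norm (Lemma 4). (ii) The norm of a hidden state depends on the input and distorts random features. We cancel this distortion using the random biases (Lemma 2). (iii) A long sequence may contain positions at which a random network approximates badly. We bound their fraction and never take a union bound over positions (Lemma 3).

Proofs are in the appendix.

## 2 RELATED WORK

**Kernel methods and deep networks.** Shalev-Shwartz et al. (2011) learn one bounded sigmoid unit in polynomial time. Layerwise polynomial approximation gives quasi-polynomial bounds for deep sigmoid networks (Livni et al., 2014; Goel et al., 2017). Polynomial bounds are known for two nonlinear layers (Goel and Klivans, 2019), and at fixed depth for certain entire activations (Zhang et al., 2016). Daniely (2017) showed that SGD on a wide network competes with linear readouts of its initial features. Our optimization argument follows his strategy.

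**Learning attention.** Chen and Li (2024) learn one multi-head layer by a dedicated algorithm, under uniform Boolean inputs and nondegeneracy conditions. Other results treat linear attention (Yau et al., 2024), random ReLU attention (Fu et al., 2023), and query access (Bhattamishra et al., 2026). Zhang et al. (2026) analyze gradient descent for a structured class of one-layer teachers. The norm-based bounds of Edelman et al. (2022) and Trauger and Tewari (2024) control sample size but give no efficient algorithm. We know of no earlier distribution-free, fully polynomial learning guarantee for deep softmax Transformers.

**Optimization of Transformers.** Wu et al. (2023) prove convergence of the training loss for shallow models. In the mean-field regime, Barboni et al. (2026) assume a small initial loss, and Petit et al. (2026) assume that the flow converges.

**Comparison to Arda et al. (2026).** **(i) Model:** ours is deep, causal and sequence-to-sequence. **(ii) Algorithm:** it needs no projection. **(iii) Guarantee:** we bound population risk against an explicit class, without realizability. **(iv) Attention:** their heads have logits of order one at initialization. So do those in Theorem 2, whereas the student in Theorem 1 starts with nearly uniform attention. Our targets have nonlinear softmax attention in both theorems.

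**Notation.** We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|\cdot\|$ for the norm of a linear or multilinear map, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The constants $c,C$ are absolute, and $C_b$ depends only on $b$. All may change from line to line.

## 3 PROBLEM SETUP

### 3.1 Data

A sample consists of unit vectors $X=(X_1,\dots,X_T)$ in $\mathbb R^d$, labels $Y_1,\dots,Y_T$, and a probability vector $\pi$ on the positions. Its distribution is arbitrary, and $T$ may be random and unbounded. Tokens may include positional encodings. The risk of a predictor with outputs $f_t(X)\in\mathbb R^{d_{\rm out}}$ is

$$
\mathcal L(f)=\mathbb E\sum_t\pi_t\,\ell(f_t(X),Y_t).
$$

We assume that $\ell(\cdot,y)$ is nonnegative and convex with a $2$-Lipschitz gradient, and that $\ell(0,y)\le\ell_0$ for some $\ell_0\ge2$. This covers cross-entropy, and squared loss with bounded labels.

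### 3.2 Target Class

Fix $F\ge B\ge4$. We use three kinds of components.

- A matrix $S$ is *admissible* if $\|S\|\le B$ and $\|S\|_F\le F$.
- An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if $\sigma(0)=0$ and it extends holomorphically to $|\operatorname{Im}u|<1/B$ with $|\sigma'|\le B$. Examples are tanh, GELU, SiLU and the identity.
- A *normalization* is either the identity or $z\mapsto\gamma z/\sqrt{\kappa+|z|^2}$ with $\gamma,\kappa\in[1/B,B]$.

A target starts from $z_t=X_t$, padded with zeros to any width, and applies $L$ layers of the form

$$
z_t\leftarrow N_2\Big(z_t+\sum_i\lambda_iO_iv_{i,t}\Big). \tag{2}
$$

Here $\lambda$ is a probability vector of any finite length. Put $\tilde z_t=N_1(z_t)$. Each $v_{i,t}$ is either a head (1) applied to $\tilde z$, with matrices $Q_i,K_i,V_i$, or a feed-forward unit $\sigma_i(U_i\tilde z_t+c_i)$ with $|c_i|\le B$. The maps $N_1,N_2$ are normalizations, and each layer has its own parameters. The output is $f^\star_t(X)=Oz_t$.

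The class $\mathcal T(L,B,F)$ consists of those targets whose matrices and activations are admissible and whose states satisfy $|z_t|\le B$ after every layer. The last condition is automatic when $N_2$ is not the identity.

### 3.3 Transformer Architecture

The student has width $m\ge d$ and $M=11L$ blocks. Each block has weights $W_Q,W_K,W_V,W_1,W_2\in\mathbb R^{m\times m}$ and $w_0\in\mathbb R^m$. A bar denotes division by $\sqrt m$. The initial state $h_t$ is $X_t$ padded with zeros. Each block applies the first two maps below, and the third follows the last block.

• **Attention sublayer.**

$$
u_t=\sum_{r\le t}\operatorname{softmax}_{r\le t}\big(\langle\bar W_Qh_t,\bar W_Kh_r\rangle\big)\,h_r,\qquad h_t\leftarrow h_t+\tfrac1M\bar W_Vu_t .
$$

• **Feed-forward sublayer.**

$$
u_t=(\bar W_1h_t+\bar w_0)_+,\qquad h_t\leftarrow h_t+\tfrac1M\bar W_2u_t .
$$

• **Linear layer.** The output is $f_t(X)=\Gamma h_t$.

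### 3.4 Algorithm

Let $\theta$ collect the weights of all blocks. Initialize its entries independently from $\mathcal N(0,1)$, and set $\Gamma=0$. At each of $\tau$ steps, draw a fresh sample and take a gradient step in $(\Gamma,\theta)$ with step size $\eta=1/\sqrt\tau$. The derivative of ReLU at zero is taken to be zero.

We measure the expected risk of a uniformly chosen iterate:

$$
\bar{\mathcal L}_\tau=\frac1\tau\sum_{s<\tau}\mathbb E\big[\mathcal L(f^{(s)})\mid\text{initialization}\big].
$$

## 4 OVERVIEW OF MAIN RESULTS

**(Informal) Theorem.** *For large $\tau$ and $m\ge\max\{d,\tau\}$, with high probability,*

$$
\bar{\mathcal L}_\tau\le\inf_{f^\star\in\mathcal T(L,B,F)}\mathcal L(f^\star)+\tau^{-1/(C_B^L\log F)}.
$$

• **Fully polynomial time.** For fixed $L,B,F$, excess risk $\varepsilon$ takes $\operatorname{poly}(1/\varepsilon)$ steps. The length $T$ affects only the cost of evaluating a gradient.

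• **Spectral bounds alone.** If the target's matrices have dimensions at most $D$, we may take $F=B\sqrt D$. The number of steps is then $D^{O(\log(1/\varepsilon))}$ for fixed $L$ and $B$.

• **Training and test error.** Applied to an empirical distribution, the theorem bounds the training loss at a width independent of the size of the dataset.

The analysis is in the kernel regime: all weights are updated, but the hidden weights move little. The student is larger than the target, and the constants are far from practical.

## 5 DEEP TRANSFORMER KERNEL ANALYSIS

### 5.1 Initialization and Gradient Bounds

Let $\mathcal E$ be the event that every barred matrix has operator norm at most $3$, and every $\bar w_0$ has norm at most $3$, at initialization.

**Lemma 1 (Stability).** *We have $\mathbb P(\mathcal E^c)\le6M/m$. There is an absolute constant $R\ge2$ such that the following holds on $\mathcal E$, for every input, throughout the ball $|\bar\theta-\bar\theta^{(0)}|\le1$. All vectors $h_t,u_t$ have norm at most $R$. The final $h_t$ is $R$-Lipschitz in $\bar\theta$, and its backpropagated Jacobian has norm at most $R$.*

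### 5.2 Transportation Mappings

Let $P=\sum_jP_j$ be a polynomial on $\mathbb R^m$ with coefficients in a Hilbert space, written as $P_j(h)=\sum_{a\in[m]^j}P_{j,a}h_{a_1}\cdots h_{a_j}$. Define

$$
\|P\|_*=\sum_j\Big(\sum_a|P_{j,a}|^2\Big)^{1/2}.
$$

The next lemma gives a transportation mapping for $P$, in the terminology of Ji et al. (2020). Hermite constructions of this kind appear in Allen-Zhu et al. (2019). We need one that is accurate on a whole ball, at a cost free of dimension.

**Lemma 2 (Transportation).** *Let $n\ge\max\{1,\deg P\}$, and let $(w,w_0)$ be standard Gaussian in $\mathbb R^m\times\mathbb R$. There is a function $\psi(w,w_0)$, linear in $P$, such that $\|\psi\|_{L^4}\le e^{Cn}\|P\|_*$ and*

$$
\big|\mathbb E\big[\psi\cdot(\langle w,h\rangle+w_0)_+\big]-P(h)\big|\le e^{-n}\|P\|_*\qquad\text{for }|h|\le R.
$$

### 5.3 What a Random Transformer Encodes

A *site* is a pair $\omega=(X,t)$. A *field* is a deterministic measurable function of the site with values in a separable real Hilbert space. A *state* $h(\omega)$ is the student's vector $h_t$ after some number of sublayers, at initialization.

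**Definition 1.** A state $h$ *encodes* a field $g$ *at rate* $\Lambda$ if, for every integer $k\ge1$, there is a linear map $A_k$ with

$$
\|A_k\|_F\le e^{\Lambda k},\qquad \sup_\omega\mathbb P\big(|A_kh(\omega)-g(\omega)|>e^{-k}\big)\le\frac{e^{\Lambda k}}m .
$$

The map $A_k$ may depend on the initialization of the sublayers that produce $h$, but not on $\omega$ or on later weights.

Each field has its own readouts, so one state can encode any number of fields. Put $\Lambda_0=\log(6MF)$.

**Lemma 3 (Linear operations).** *Let $b\ge1$. Suppose $h$ encodes the fields $g,g_1,g_2,\dots$ at rate $\Lambda\ge\Lambda_0$, and that each is bounded by $b$. Then the following hold at rate $C_b\Lambda$.*

1. *The state $h$ encodes every finite sum $\sum_iS_ig_i$ with $\sum_i\|S_i\|\le b$.*
2. *The state after the next sublayer encodes $g$.*
3. *If that sublayer is attention, the state after it encodes the prefix mean $t^{-1}\sum_{r\le t}g(X,r)$.*

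**Definition 2.** Let $b\ge1$. A map $\varphi$ from a subset $\mathcal K$ of a Hilbert space to a Hilbert space is *$b$-analytic* if, for every integer $n\ge1$, there is a polynomial $p(v)=\sum_{j\le bn}T_j(v,\dots,v)$, with $T_j$ real and $j$-linear, such that

$$
\sum_j\|T_j\|\le e^{bn},\qquad |p(v)-\varphi(v)|\le e^{-n},\qquad |p(v+w)|\le b
$$

for all $v\in\mathcal K$ and all complex vectors $w$ with $|w|\le1/b$.

**Lemma 4 (Composition).** *Suppose $h$ encodes $g$ at rate $\Lambda\ge\Lambda_0$, and $\varphi$ is $b$-analytic on the range of $g$. If the next sublayer is feed-forward, the state after it encodes $\varphi(g)$ at rate $C_b\Lambda$.*

This is the central step. Substituting $A_kh$ directly into a polynomial of degree $O(k)$ would cost $e^{O(\Lambda k^2)}$, and the lemma reduces this to $e^{O(\Lambda k)}$. Its truncation is related in spirit to sparse grids (Smolyak, 1963) and to the interpolation method of Barvinok (2016).

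**Lemma 5 (Approximation).** *The final state of the student encodes every $f^\star\in\mathcal T(L,B,F)$ at rate $C_B^L\log F$.*

### 5.4 Main Results

**Theorem 1 (SGD learns deep Transformers).** *For every $B\ge4$ there is a constant $C_B$ with the following property. Fix any data distribution, $L\ge1$, $F\ge B$ and $0<\varepsilon\le1/\ell_0$. Suppose*

$$
\tau\ge(1/\varepsilon)^{C_B^L\log F},\qquad m\ge\max\{d,\tau\}.
$$

*Then, with probability at least $1-m^{-1/2}$ over the initialization,*

$$
\bar{\mathcal L}_\tau\le\inf_{f^\star\in\mathcal T(L,B,F)}\mathcal L(f^\star)+\varepsilon .
$$

**Remark 1.** Consider depth-$L$ sigmoid networks with scalar output. Suppose that $B$ bounds every bias, the Euclidean norm of each first-layer neuron's weights, and the $\ell_1$ norm of each later neuron's weights. Lemmas 3 and 4, applied neuron by neuron, encode these networks at rate $C_B^L$. By Proposition 1 in the appendix, they are learned in $(1/\varepsilon)^{C_B^L}$ steps. This improves on the quasi-polynomial dependence on $1/\varepsilon$ recalled in Section 2.

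Our constant $C_B$ is at least exponential in $B$, because the proof inverts the denominator of (1) by a polynomial. Random softmax heads avoid this loss for one layer. Define

$$
a_t(X;W)=\sum_{r\le t}\operatorname{softmax}_{r\le t}\big(\langle X_r,WX_t\rangle\big)X_r,\qquad f_t(X)=\frac1{\sqrt m}\sum_{i=1}^m\Gamma_i\,a_t(X;W_i). \tag{3}
$$

Initialize $\Gamma_i=0$ and $W_i=\beta_iG_i$. Here $\beta_i$ is uniform on $[0,1]$, $G_i$ has standard Gaussian entries, and all draws are independent. Train all $\Gamma_i$ and $W_i$ as in Section 3.4.

**Theorem 2 (One layer of sharper attention).** *Let $B\ge1$, and let $\mathcal A_B$ be the convex hull of the maps $Va_t(X;W)$ with $\|V\|_F\le1$ and $\|W\|_F\le B$. Fix any data distribution. If $0<\varepsilon\le1/\ell_0$ and $m\ge\tau\ge(1/\varepsilon)^{CB^2}$, then with probability at least $1-m^{-1/2}$ the model (3) satisfies*

$$
\bar{\mathcal L}_\tau\le\inf_{f^\star\in\mathcal A_B}\mathcal L(f^\star)+\varepsilon .
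$$

## 6 LOWER BOUND

A *statistical query* of tolerance $\iota$ returns the expectation of a $[-1,1]$-valued function of a sample, up to an adversarial error $\iota$. This model covers training any architecture with bounded, inexact population gradients, including training that learns features.

A *linear method of dimension $D$* outputs a predictor in a $D$-dimensional function space chosen without seeing the labels. A kernel method that uses $D$ labelled positions is an example.

**Theorem 3.** *Let $F\ge B\ge4$, $L\ge12$ and $0<\varepsilon\le2^{-8L}$. Use squared loss and labels in $\{\pm1\}$. Suppose a learner achieves risk at most $\inf_{\mathcal T(L,B,F)}\mathcal L+\varepsilon$ with probability at least $1/2$ on every distribution. Define its cost to be $q/\iota^2$ if it uses $q$ statistical queries of tolerance $\iota$, and $D$ if it is a linear method of dimension $D$.*

1. *The cost is at least $(1/\varepsilon)^{c2^L}$, already for $T=1$ and some $d\le2^L\log(1/\varepsilon)$.*
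2. *If $F\ge2^L\log(1/\varepsilon)$, the cost is at least $(1/\varepsilon)^{c2^L\log F}$, already for $T=2$ and some $d\le F^2+2$.*

For bounded $F$ and for large $F$, these bounds have the form of Theorem 1, with base $2$ in place of $C_B$. They do not cover arbitrary algorithms that inspect individual samples.

## 7 CONCLUSION

SGD learns norm-bounded Transformers of any fixed depth in polynomial time, under every distribution, with a width and sample size independent of the sequence length. The dependence on depth is doubly exponential, and statistical query algorithms cannot avoid this.

The optimal dependence on $B$ remains open. It matters for retrieving one token out of $T$, which requires logits of order $\log T$. We also do not know whether Theorem 1 holds when every student head starts with logits of order one.

# Supplementary Material

## A PROOFS

In the proofs of Lemmas 3 and 4, we fix a site and a level $k$. An event is *negligible* if its probability is at most $e^{C_b\Lambda k}/m$, uniformly in the site. Since $\Lambda\ge\Lambda_0$, the event $\mathcal E^c$ is negligible, and factors of $M$ can be absorbed into $e^{C_b\Lambda k}$.

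### A.1 Proof of Lemma 1

An $m\times m$ standard Gaussian matrix has norm above $3\sqrt m$ with probability at most $e^{-m/2}\le1/m$. The same holds for a Gaussian vector in $\mathbb R^m$. A union bound over the $6M$ objects gives the first claim.

In the stated ball, all these barred norms are at most $4$. Each sublayer therefore multiplies $1+\max_t|h_t|$ by at most $1+16/M$. This bounds all $h_t$, and hence all $u_t$, by an absolute constant.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension. So a perturbation $\delta\bar\theta$ propagates through either sublayer according to

$$
\max_t|\delta h_t^+|\le(1+C/M)\max_t|\delta h_t|+(C/M)|\delta\bar\theta|.
$$

The same recursion holds for the derivatives used in backpropagation. Iterating it $2M$ times completes the proof. ∎

### A.2 Useful facts

Every sublayer has the form $h^+=h+M^{-1}\bar Wu$, where $W$ is independent of $(h,u)$.

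**Fact 1 (Reading the residual stream).** *Let $A$ depend only on weights that precede $W$, with $\|A\|_F\le a$. Put $A^+=MA\bar W^\top\mathbf 1\{\|\bar W\|\le3\}$. Then $\|A^+\|_F\le3Ma$, and at each site, for every $\rho>0$,*

$$
\mathbb P(|Ah^+-Ah|>\rho)+\mathbb P(|A^+h^+-Au|>\rho)\le\frac{12M+4M^2R^2a^2\rho^{-2}}m .
$$

*Proof.* Condition on the earlier weights. Gaussian second moments, computed row by row, give

$$
\mathbb E|A\bar Wu|^2=\frac{\|A\|_F^2|u|^2}m,\qquad
\mathbb E|MA\bar W^\top h^+-Au|^2\le\frac{\|A\|_F^2(M^2|h|^2+2|u|^2)}m .
$$

Apply Markov's inequality when $|h|,|u|\le R$, and add $\mathbb P(\mathcal E^c)$ for each of the two events. ∎

**Fact 2 (Analytic maps).** *The following maps are $b$-analytic, with $b$ depending only on the indicated bounds and neighborhoods, and not on any dimension.*

1. *Bounded affine or bilinear maps, on bounded sets.*
2. *The map $\Phi(v)=(v^{\otimes j}/\sqrt{j!})_{j\ge0}$, on bounded sets.*
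3. *A real function on a compact interval that is bounded and holomorphic on a complex neighborhood of it.*
4. *An admissible activation applied coordinatewise, on bounded sets.*

*Proof.* Case 1 is immediate.

In case 2, every truncation of $\Phi$ has squared norm at most $e^{|v|^2}$, also for complex $v$. The part beyond degree $n$ has squared norm at most $e^{-2n}\exp(e^2|v|^2)$, and each $T_j$ has norm at most $1$.

In case 3, the Chebyshev coefficients decay geometrically (Trefethen, 2013, Theorem 8.1). The series thus converges geometrically on a smaller complex neighborhood. Its degree-$n$ truncation has monomial coefficients of total size $e^{O(n)}$.

In case 4, apply case 3 to $\sigma(u)/u$, which is bounded by $B$ on the strip, and multiply the resulting polynomial by $u$. The coordinatewise errors and bounds are then proportional to $|v_i|$ and $|v_i+w_i|$, so they add up in Euclidean norm. The coordinatewise product of $j\ge1$ vectors is a multilinear map of norm at most $1$. ∎

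### A.3 Proof of Lemma 2

It suffices to treat each homogeneous part $P_j$. Put $x=\langle w,h\rangle$. Since $\mathbb P(x+w_0>0)=1/2$, Gaussian integration by parts shows that $\psi_0=2w_0P_0$ and $\psi_1=2P_1(w)$ represent $P_0$ and $P_1$ exactly.

For $j\ge1$, let $H_j(w)=\mathbb E_{w'}P_j(w+\mathrm iw')$, where $w'$ is an independent copy of $w$. The standard Hermite identities and hypercontractivity (Janson, 1997, Chapters 3 and 5) give

$$
\mathbb E[H_jx^j]=j!\,P_j(h),\qquad \|H_j\|_{L^2}\le\sqrt{j!}\,\|P_j\|_*,\qquad \|H_j\|_{L^4}\le3^{j/2}\|H_j\|_{L^2}.
$$

The last inequality passes from scalar to Hilbert-valued polynomials by Minkowski's inequality. Also $H_j(-w)=(-1)^jH_j(w)$, so $\mathbb E[H_jx_+^j]=j!\,P_j(h)/2$.

Let $\phi$ be the standard Gaussian density. For $j\ge2$ and a cutoff $\rho$, set

$$
\psi_j=\frac{2H_j(w)(-w_0)^{j-2}}{(j-2)!\,\phi(w_0)}\,\mathbf 1\{-\rho\le w_0\le0\}.
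$$

We have $x_+^j=j(j-1)\int_0^\infty y^{j-2}(x-y)_+\,dy$. The part of this expression with $y>\rho$ is at most $x^j\mathbf 1\{x>\rho\}$. By Hölder's inequality, the representation error is at most

$$
\frac2{j!}\|H_j\|_{L^2}\,(\mathbb Ex^{4j})^{1/4}\,\mathbb P(x>\rho)^{1/4}\le2(2\sqrt eR)^j\,e^{-\rho^2/(8R^2)}\|P_j\|_* .
$$

Taking $\rho^2=Cn$ makes this at most $e^{-n}\|P_j\|_*$. Finally, $\rho^{j-2}/\sqrt{(j-2)!}\le e^{\rho^2/2}$, so

$$
\|\psi_j\|_{L^4}\le2\sqrt{2\pi}\,j\,3^{j/2}e^{\rho^2}\|P_j\|_*\le e^{Cn}\|P_j\|_* .
$$

Set $\psi=\sum_j\psi_j$. ∎

### A.4 Proof of Lemma 3

**Part 1.** Let $k'=k+\lceil\log(2b)\rceil$, and let $A_{i,k'}$ be the readout of $g_i$ at that level. The map $A=\sum_iS_iA_{i,k'}$ has Frobenius norm at most $be^{\Lambda k'}$. On $\mathcal E$, its error is at most

$$
be^{-k'}+(Re^{\Lambda k'}+b)\sum_i\|S_i\|\,\mathbf 1\{|A_{i,k'}h-g_i|>e^{-k'}\}.
$$

The first term is at most $e^{-k}/2$. The second has expectation at most $e^{C_b\Lambda k}/m$. By Markov's inequality, it exceeds $e^{-k}/2$ only on a negligible event.

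**Part 2.** Use $A_{k+1}$, and apply Fact 1 with $\rho=e^{-k}/2$.

**Part 3.** Let $\xi_r=\langle\bar W_Qh_t,\bar W_Kh_r\rangle$. Conditioning on the earlier sublayers gives $\mathbb E[\mathbf 1_{\mathcal E}\xi_r^2]\le R^4/m$. On $\mathcal E$ we also have $|\xi_r|\le9R^2$. With $Z=t^{-1}\sum_{r\le t}e^{\xi_r}$, it follows that

$$
\sum_{r\le t}\Big|\frac{e^{\xi_r}}{tZ}-\frac1t\Big|\le\frac2{tZ}\sum_{r\le t}|e^{\xi_r}-1|\le\frac Ct\sum_{r\le t}|\xi_r|.
$$

Consequently,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|u_t-\frac1t\sum_{r\le t}h_r\Big|^2\Big]\le\frac Cm. \tag{4}
$$

Take $A=A_{k+2}$ and the map $A^+$ from Fact 1. The error of $A^+$ is

$$
(A^+h_t^+-Au_t)+A\Big(u_t-\frac1t\sum_{r\le t}h_r\Big)+\frac1t\sum_{r\le t}\big(Ah_r-g(X,r)\big).
$$

Outside a negligible event, the first two terms are each at most $e^{-k}/4$, by Fact 1 and (4). On $\mathcal E$, the third is at most $e^{-k-2}$ plus $R\|A\|_F+b$ times the fraction of positions at which $A$ fails. That fraction has expectation at most $e^{\Lambda(k+2)}/m$. By Markov's inequality, the third term is at most $e^{-k}/2$ outside a negligible event. ∎

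### A.5 Proof of Lemma 4

**Constructing a polynomial.** Choose $n\le C_bk$ with $3b\,2^{-n}\le e^{-k}/4$. Let $p$ be the polynomial of Definition 2 for this $n$. Put $k_0=\lceil\log(12b)\rceil$ and

$$
D_0=A_{k_0},\qquad D_i=A_{k_0+i}-A_{k_0+i-1}\quad(1\le i\le n).
$$

Introduce a complex variable $\zeta$, set $G(\zeta)=\sum_{i=0}^n\zeta^iD_ih$, and expand

$$
p(G(\zeta))=\sum_{r\ge0}\zeta^rP^{(r)}(h).
$$

Define $P=\sum_{r\le n}P^{(r)}$. This is a real polynomial in $h$ of degree at most $bn$, and its coefficients do not depend on the site.

**Bounding its error.** Outside a negligible event, the readouts at levels $k_0,\dots,k_0+n$ are all accurate. Then $|D_ih|\le(1+e)e^{-k_0-i}$ for $i\ge1$. For $|\zeta|\le2$, this gives

$$
|G(\zeta)-g|\le e^{-k_0}\Big(1+(1+e)\sum_{i\ge1}(2/e)^i\Big)\le12e^{-k_0}\le\frac1b .
$$

Hence $|p(G(\zeta))|\le b$ on this disc. Cauchy's estimate yields $|P^{(r)}(h)|\le b2^{-r}$, and therefore $|P(h)-p(G(1))|\le b2^{-n}$.

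Next, $G(1)=A_{k_0+n}h$ lies within $e^{-n}/(12b)$ of $g$. The Schwarz lemma, on the complex line through these two points, gives

$$
|p(G(1))-p(g)|\le2b^2|G(1)-g|\le be^{-n}.
$$

Together with $|p(g)-\varphi(g)|\le e^{-n}$, these bounds show that

$$
|P(h)-\varphi(g)|\le3b\,2^{-n}\le e^{-k}/4. \tag{5}
$$

**Bounding its norm.** The polynomial $T_j(D_{i_1}h,\dots,D_{i_j}h)$ has coefficients $T_j(D_{i_1}e_{a_1},\dots,D_{i_j}e_{a_j})$, where $e_1,\dots,e_m$ is the standard basis. Summing their squares shows that its $*$-norm is at most $\|T_j\|\prod_l\|D_{i_l}\|_F$.

Let $\zeta_0=e^{-\Lambda}/2$. Since $\|D_i\|_F\le2e^{\Lambda(k_0+i)}$, we have $\sum_i\zeta_0^i\|D_i\|_F\le4e^{\Lambda k_0}$. Thus

$$
\|P\|_*\le\zeta_0^{-n}\sum_r\zeta_0^r\|P^{(r)}\|_*\le(2e^\Lambda)^n\,e^{bn}\,(4e^{\Lambda k_0})^{bn}\le e^{C_b\Lambda k}. \tag{6}
$$

**Realizing it in the network.** Apply Lemma 2 to $P$, taking its parameter to be a sufficiently large multiple of $\Lambda k$. By (6), we obtain a function $\psi$ with representation error at most $e^{-k}/4$ and $\|\psi\|_{L^4}\le a:=e^{C_b\Lambda k}$.

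Let $\psi^{(i)}$ be its value at the $i$-th row of $(W_1,w_0)$, and let $A$ have columns $\psi^{(i)}/\sqrt m$. These rows are independent of $P$ and $h$. Conditionally on the earlier weights, $Au$ is therefore an average of $m$ independent copies of $\psi\cdot(\langle w,h\rangle+w_0)_+$. When $|h|\le R$, its variance is at most $Ca^2/m$. So it is within $e^{-k}/4$ of its mean outside a negligible event.

The variable $\|A\|_F^2$ has conditional mean at most $a^2$ and variance at most $a^4/m$. Replace $A$ by zero on the negligible event $\|A\|_F>2a$. Fact 1, with $\rho=e^{-k}/4$, now gives a readout of the next state with norm at most $6Ma$. Including (5), the four errors add up to at most $e^{-k}$. ∎

### A.6 Proof of Lemma 5

By Lemmas 3 and 4, one block can apply an analytic map or a prefix mean to encoded fields, while keeping all earlier fields encoded. Linear combinations, including the formation of pairs, need no block. Every field below is bounded in terms of $B$ alone, so each operation multiplies the rate by at most $C_B$.

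Call a field $z$ *readable* at rate $\Lambda$ if $|z|^2$ and $Sz$, for every admissible $S$, are encoded at that rate. The fields $SX_t$ are encoded exactly by the initial state at rate $\Lambda_0$. We never need a readout for $|X_t|^2=1$ at that state: the first layer's $N_1$ is multiplication by a constant, and constants are encoded after one block, by Lemma 4 applied to the zero field.

We show that eleven blocks carry readability through a layer (2).

**Normalization (two blocks for each of $N_1,N_2$).** The fields $\gamma(\kappa+|z|^2)^{-1/2}$ and $|N(z)|^2=\gamma^2|z|^2/(\kappa+|z|^2)$ are analytic functions of $|z|^2$. Multiplying the first by $Sz$ gives $SN(z)$.

**Heads and feed-forward units (six blocks).** A feed-forward unit is obtained from $U_i\tilde z$ by cases 1 and 4 of Fact 2.

For a head, we use $e^{\langle x,y\rangle}=\langle\Phi(x),\Phi(y)\rangle$, the factorization behind fast attention algorithms such as that of Alman and Song (2023). In successive blocks, form:

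1. $\Phi(Q_i\tilde z)$ and $\Phi(K_i\tilde z)$;
2. $\Phi(K_i\tilde z)\otimes V_i\tilde z$;
3. the prefix means of $\Phi(K_i\tilde z)$ and $\Phi(K_i\tilde z)\otimes V_i\tilde z$;
4. their contractions with $\Phi(Q_i\tilde z)$, which are the denominator and numerator of (1), each divided by $t$;
5. the reciprocal of the first contraction, which lies in $[e^{-B^4},e^{B^4}]$;
6. the product of this reciprocal with the second contraction.

Step 3 uses Lemma 3. The other steps use Fact 2 and Lemma 4.

**Residual update (one block).** Put $\Delta=\sum_i\lambda_iO_iv_i$. Since $\sum_i\|\lambda_iO_i\|\le B$, Lemma 3 encodes $\Delta$ and $S(z+\Delta)$, however many units there are. Moreover,

$$
|z+\Delta|^2=|z|^2+2\sum_i\lambda_i\langle O_i^\top z,v_i\rangle+|\Delta|^2 .
$$

Each $O_i^\top$ is admissible, so one block encodes this field too.

After $11L$ blocks, the target's last state is readable at rate $C_B^L\Lambda_0$. Enlarging $C_B$ makes this at most $C_B^L\log F$. The output matrix is admissible, which proves the lemma. ∎

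### A.7 Proof of Theorem 1

**Proposition 1.** *Let $\Lambda\ge1$. Consider a model $\Gamma h(\omega;\bar\theta)$ trained as in Section 3.4. Suppose that $h$ satisfies the norm, Lipschitz and Jacobian bounds of Lemma 1 outside an event of probability $e^\Lambda/m$. Suppose also that at initialization it encodes, at rate $\Lambda$, a predictor $f^\star$ with $|f^\star|\le e^\Lambda$. If $0<\varepsilon\le1/\ell_0$ and $m\ge\tau\ge\varepsilon^{-C\Lambda}$, then $\bar{\mathcal L}_\tau\le\mathcal L(f^\star)+\varepsilon/2$ with probability at least $1-m^{-1/2}$.*

*Proof.* We may assume $\mathcal L(f^\star)\le\ell_0$, since otherwise we can replace $f^\star$ by zero. As in Srebro et al. (2010), nonnegativity and smoothness give $|\nabla\ell|^2\le4\ell$. In particular, $\sqrt\ell$ is $1$-Lipschitz.

**Lyapunov drift.** Let $J_s(A)$ be the loss on sample $s$ with readout $A$ and the current hidden weights. Put $J_s=J_s(\Gamma^{(s)})$. While the hidden weights stay in the ball of Lemma 1, convexity in the readout gives, for every $A$,

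$$
\|\Gamma^{(s+1)}-A\|_F^2\le\|\Gamma^{(s)}-A\|_F^2-2\eta(1-2R^2\eta)J_s+2\eta J_s(A). \tag{7}
$$

**Movement of the hidden weights.** We have $2R^2\eta\le1/2$. Taking $A=0$ in (7) gives $\|\Gamma^{(s)}\|_F^2\le2\eta\tau\ell_0$ and $\sum_sJ_s\le2\tau\ell_0$, up to the first exit from the ball.

Since $\bar\theta=\theta/\sqrt m$, step $s$ moves $\bar\theta$ by at most $(2R\eta/m)\|\Gamma^{(s)}\|_F\sqrt{J_s}$. By Cauchy–Schwarz, the total movement, including a possible exit step, is at most

$$
\frac{4R\ell_0(\eta\tau)^{3/2}}m\le4R\ell_0\tau^{-1/4}=:\Delta<1 .
$$

Hence no exit occurs.

**The comparator.** Let $k=\lceil2\log(1/\varepsilon)\rceil+4$, $A=A_k$ and $a=e^{\Lambda k}$. Let $\mu$ be the probability, over a sample and a position drawn from $\pi$, that $A$ has error above $e^{-k}$ at initialization. Fubini's theorem gives $\mathbb E\mu\le a/m$. So, with probability at least $1-m^{-1/2}$, the stability bounds hold and $\mu\le2a/\sqrt m$.

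On this event, at every step, the $L^2$ distance between $Ah(\cdot;\bar\theta^{(s)})$ and $f^\star$ is at most

$$
e^{-k}+(R+1)a\sqrt\mu+aR\Delta\le2e^{-k}\le\varepsilon^2/25,
$$

provided $C$ is large. Sample $s$ is independent of $\theta^{(s)}$, and $\sqrt\ell$ is $1$-Lipschitz. Therefore, conditionally on the initialization,

$$
\mathbb EJ_s(A)\le\Big(\sqrt{\mathcal L(f^\star)}+\varepsilon^2/25\Big)^2\le\mathcal L(f^\star)+\varepsilon/8 .
$$

Summing (7) and using $\sum_sJ_s\le2\tau\ell_0$ gives

$$
\bar{\mathcal L}_\tau\le\mathcal L(f^\star)+\frac\varepsilon8+\frac{a^2/2+4R^2\ell_0}{\sqrt\tau}\le\mathcal L(f^\star)+\frac\varepsilon2 .\qquad∎
$$

To prove Theorem 1, choose a target whose risk is within $\varepsilon/2$ of the infimum. It is bounded by $B^2$. Apply Lemmas 1 and 5 and Proposition 1. ∎

### A.8 Proof of Theorem 2

The feature vector $h=m^{-1/2}(a_t(X;W_i))_{i\le m}$ has norm at most $1$ and is $2$-Lipschitz in $(\bar W_i)_i$. By Proposition 1, it suffices to encode $f^\star=\sum_l\lambda_lV_la_t(X;W_l^\star)$ at rate $CB^2$.

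**Smoothing one head.** Fix $W^\star$, a site and a level $k$. For a standard Gaussian matrix $G$, each $\xi_r=\langle X_r,GX_t\rangle$ is standard Gaussian. Let $[\,\cdot\,]_\beta$ denote the average over positions under the attention weights of $W^\star+\beta G$. For any $y$ that does not depend on $\beta$,

$$
\partial_\beta[y]_\beta=[y\xi]_\beta-[y]_\beta[\xi]_\beta .
$$

By induction, $\partial_\beta^k[X]_\beta$ is a signed sum of at most $2^kk!$ products of moments. By Hölder's inequality, each product has norm at most $[|\xi|^k]_\beta$.

Jensen's inequality for the softmax denominator gives $[|\xi|^k]_\beta\le[|\xi|^ke^{\beta(\xi-[\xi]_0)}]_0$. Each $\xi_r-[\xi]_0$ is a centered Gaussian with variance at most $4$. By Cauchy–Schwarz, $\mathbb E[|\xi|^k]_\beta\le e^4(2k)^{k/2}$ for $0\le\beta\le1$.

By Taylor's theorem, $\mathbb E\,a_t(X;W^\star+\beta G)$ thus differs by at most $e^4(2\beta\sqrt{2k})^k$ from a polynomial in $\beta$ of degree below $k$. The value of this polynomial at zero is $a_t(X;W^\star)$.

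**Extrapolating to zero.** Let $\beta_0=c/\sqrt k$, and let $\mathsf P_j$ be the Legendre polynomials. Define

$$
\varrho(\beta)=\beta_0^{-1}\sum_{j<k}(2j+1)\,\mathsf P_j(-3)\,\mathsf P_j(2\beta/\beta_0-3)
$$

on $[\beta_0,2\beta_0]$, and $\varrho=0$ elsewhere. By orthogonality, $\int\varrho p=p(0)$ whenever $\deg p<k$. Since $|\mathsf P_j(-3)|\le6^j$, we have $|\varrho|\le24^k/\beta_0$. For a small absolute $c$,

$$
\Big|\int\varrho(\beta)\,\mathbb E\,a_t(X;W^\star+\beta G)\,d\beta-a_t(X;W^\star)\Big|\le e^4(96\sqrt2\,c)^k\le e^{-k}/2 .
$$

**Changing measure.** Put

$$
\psi(\beta,W)=\varrho(\beta)\sum_l\lambda_lV_l\exp\Big(\frac{2\langle W,W_l^\star\rangle-\|W_l^\star\|_F^2}{2\beta^2}\Big).
$$

The exponential is the density of $W_l^\star+\beta G$ relative to $\beta G$, and its fourth moment is at most $e^{6B^2/\beta^2}$. Hence $\mathbb E[\psi\,a_t(X;W)]$ is within $e^{-k}/2$ of $f^\star_t(X)$, and $\mathbb E\|\psi\|_F^4\le e^{CB^2k}$.

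Use the readout with blocks $\psi(\beta_i,W_i)/\sqrt m$. Chebyshev's inequality controls its sampling error and its norm, as at the end of Section A.5. This gives the required encoding. ∎

### A.9 Proof of Theorem 3

Define $g_1(x)=\tanh(x/2)$ and $g_{l+1}=\tanh(4g_l)$, and let $g=g_L$.

**Lemma 6.** *Let $k$ be odd, and let $\xi_1,\dots,\xi_k$ be independent uniform signs with average $\bar\xi$. Then*

$$
\Big|\mathbb E\Big[g(\bar\xi)\prod_j\xi_j\Big]\Big|\ge2^{-L}\exp(-16\pi k2^{-L}).
$$

*Proof.* The function tanh maps the open right half-plane into itself, so $g$ does too. The Poisson representation of the positive harmonic function $\operatorname{Re}g$ gives

$$
g(x)=\int_{[0,\infty)}\frac x{x^2+y^2}\,d\nu(y)\qquad(x>0)
$$

for a positive measure $\nu$. There is no linear term, because $g\le1$ on the positive axis. By oddness, the formula also holds for $x<0$.

Put $\delta=2^{2-L}$. The inequality $\tanh u\ge\min\{u,1\}/2$ for $u\ge0$ gives $g(\delta)\ge1/2$. For $y\ge8\delta$, the integrand at $x=\delta$ is at most a quarter of the integrand at $x=8\delta$. Therefore

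$$
\tfrac12\le g(\delta)\le\nu([0,8\delta])/\delta+\tfrac14,
$$

and so $\nu([0,8\delta])\ge\delta/4$.

Now use the partial fraction identity

$$
\sum_{j=0}^k\frac{(-1)^j\binom kj}{x+j\rho}=\frac{k!\,\rho^k}{\prod_{j=0}^k(x+j\rho)}
$$

with $x=-1-\mathrm iy$ and $\rho=2/k$. Taking real parts gives

$$
\mathbb E\Big[\frac{\bar\xi}{\bar\xi^2+y^2}\prod_j\xi_j\Big]=\pm\frac{k\cdot k!}{(k!!)^2}\prod_{\substack{1\le r\le k\\ r\text{ odd}}}\Big(1+\frac{k^2y^2}{r^2}\Big)^{-1},
$$

with a sign that does not depend on $y$. The prefactor equals $(k-1)!!/(k-2)!!\ge1$. The product is at least $1/\cosh(\pi ky/2)\ge e^{-\pi ky/2}$. Integrating against $\nu$ and keeping only $[0,8\delta]$ proves the lemma. ∎

Let $k$ be the largest odd integer not exceeding $2^L\log(1/\varepsilon)/500$. The assumptions give $k\ge2^{L-9}\log(1/\varepsilon)$ and $2^k\ge\varepsilon^{-5}$. The correlation $\alpha$ in Lemma 6 satisfies $|\alpha|\ge\varepsilon^{1/4}$.

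We build two orthonormal families $\mathcal C$ of label functions, with the loss placed on the last position. In both, a coordinate direction $\mathbf e$ is zero in the input, and the first target layer writes $g_1(\bar\xi)$ into it. Each later layer applies

$$
z\mapsto z+\tfrac12(2\mathbf e)\tanh(4\langle\mathbf e,z\rangle)+\tfrac12(-2\mathbf e)\langle\mathbf e,z\rangle .
$$

The output is $\alpha\langle\mathbf e,z\rangle=\alpha g(\bar\xi)$. No normalization is used, and all states have norm below $4$ on every input.

**First family.** Let $T=1$ and $X_1=(\xi/\sqrt{2k},0)$, with $\xi$ uniform in $\{\pm1\}^{2k}$. For each $k$-element set $I\subset[2k]$, the label is $\chi_I=\prod_{j\in I}\xi_j$. One tanh unit with weight norm $1/\sqrt2$ computes $g_1$ of the average of these $k$ signs. Here $|\mathcal C|=\binom{2k}k\ge2^k$.

**Second family.** Let $n$ be the largest power of two with $kn\le F^2$. The assumption on $F$ gives $n>F$. Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$, and set

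$$
x=k^{-1/2}\sum_je_{(j,i_j)}\in\mathbb R^{kn},\qquad X_2=(x,1,0)/\sqrt2,\qquad X_1=-X_2 .
$$

For each $j$, choose a nonconstant row $w_j$ of the Sylvester–Hadamard matrix of order $n$. Put $\xi_j=w_{j,i_j}$ and use the label $\chi_w=\prod_j\xi_j$. These labels are orthonormal, and $|\mathcal C|=(n-1)^k\ge F^{k/2}\ge2^k$.

Let $Q$ project onto the first $kn$ coordinates, let $K=\operatorname{diag}(w)Q$, and let $V$ be $\sqrt2$ times the next coordinate. These matrices are admissible. At position $2$, the logits are $\pm\bar\xi/2$ and the corresponding values are $\pm1$. The head therefore outputs $g_1(\bar\xi)$.

**Counting.** We finish with the orthogonality arguments of Blum et al. (1994) and Kamath et al. (2020). For each $\chi\in\mathcal C$, the target above has risk at most $1-\alpha^2\le1-\sqrt\varepsilon$. A successful output $f$ thus has risk at most $1-\varepsilon$. This forces $\langle\chi,f/\|f\|_{L^2}\rangle^2\ge\varepsilon$. By Bessel's inequality, one output succeeds for at most $1/\varepsilon$ labels. Likewise, a space of dimension $D$ contains successful outputs for at most $D/\varepsilon$ labels.

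Write a statistical query as $\varphi_0(X)+Y\varphi_1(X)$, where $|\varphi_1|\le1$. The answer $\mathbb E\varphi_0$ is valid for all but $\iota^{-2}$ labels. Let the oracle give this answer whenever it is valid. For each choice of its random bits, the learner then succeeds on at most $q/\iota^2+1/\varepsilon$ labels.

Success with probability $1/2$ therefore requires $q/\iota^2+1/\varepsilon\ge|\mathcal C|/2$ for a statistical query algorithm, and $D/\varepsilon\ge|\mathcal C|/2$ for a linear method. Since $|\mathcal C|\ge\varepsilon^{-5}$, the cost is at least $|\mathcal C|^{1/2}$ in both cases. The two families give the two claims. ∎
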